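\documentclass{amsart}
\usepackage{amsthm, amssymb, amsfonts, mathtools}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\zp}{\mathbb{Z}_p}
\newcommand{\fp}{\mathbb{F}_p}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\Sur}{\mathrm{Sur}}
\newcommand{\cok}{\mathrm{cok}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ze}{\zeta}
\newcommand{\pr}[2]{\langle #1, #2 \rangle}

\begin{document}

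\title[A short proof of the sharp threshold for $p$-adic cokernels]{A short proof of the sharp threshold for universality of cokernels of random $p$-adic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jung, Lee and Yu proved that the cokernel of a non-symmetric, symmetric or alternating random matrix over $\mathbb{Z}_p$ has the same limiting law as in the Haar model, provided that its free entries are independent and $\alpha_n$-balanced with $\alpha_n = \frac{c \log n}{n}$ and $c>1$. We give a short proof of this theorem. It uses the same moment method, but needs neither a reduction to two-point distributions nor a classification of isotropic subgroups, and one inequality replaces most of the case analysis. The proof requires only that $n\alpha_n - \log n \to \infty$. This condition is optimal, and Shen had shown it to be sufficient in the non-symmetric case. Under the same condition, the argument also gives the limiting law of the $p$-part of the sandpile group of an Erd\H{o}s--R\'enyi graph with edge probability in $[\alpha_n, 1-\alpha_n]$.
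\end{abstract}
\maketitle

\section{Introduction} \label{Sec1}

Fix a prime $p$, and let $\zp$ be the $p$-adic integers. The symbol $\fM_n$ stands for one of $\M_n$, $\Sym_n$ and $\Alt_n$, the spaces of arbitrary, symmetric and alternating matrices of size $n \times n$. The \emph{free entries} of a matrix $A$ are all the $A_{kl}$ in the first case, those with $k \le l$ in the second, and those with $k<l$ in the third. Given $\al \in (0,1/2]$, we call a random element of $\zp$ \emph{$\al$-balanced} if no residue class modulo $p$ has probability greater than $1-\al$. For a random element of $\bZ/a\bZ$, we require this for every prime divisor of $a$. A random matrix in $\fM_n$ is \emph{$\al$-balanced} when its free entries are independent and $\al$-balanced. Their laws may all be different.

The limiting law of the cokernel of a Haar-random matrix in $\fM_n(\zp)$ was found in \cite{FW89}, \cite{CKLPW15} and \cite{BKLPR15} for the three models respectively. Wood \cite{Woo17, Woo19} and Nguyen and Wood \cite{NW25} showed that the same laws arise for $\al$-balanced matrices with $\al$ fixed. For non-symmetric matrices, Nguyen and Wood \cite[Theorem 4.1]{NW22} allowed $\al = \al_n$ to decay as long as $n\al_n/\log n \to \infty$, and over $\fp$ Lee \cite{Lee25} reached $\al_n = \frac{c\log n}{n}$ for every $c>1$. Jung, Lee and Yu then obtained this range over $\zp$ for all three models.

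To state their theorem, let $S_p$ be the class of finite abelian $p$-groups that carry a nondegenerate alternating pairing, that is, the groups $K \times K$. For $H \in S_p$, let $\Sp(H)$ be the isometry group of such a pairing.

\begin{thm} \label{thm_JLY}
(\cite[Theorem 1.5]{JLY26}) Fix $c>1$ and put $\al_n = \frac{c \log n}{n}$. Let $A(n) \in \fM_n(\zp)$ be $\al_n$-balanced for all large $n$. Then the following hold for every finite abelian $p$-group $H$.
\begin{enumerate}[label=(\alph*)]
\item For $\fM_n = \M_n$,
\begin{equation} \label{eq_nonsym}
\lim_{n \to \infty} \bP(\cok(A(n)) \cong H) = \frac{1}{|\Aut(H)|} \prod_{i=1}^{\infty} (1-p^{-i}).
\end{equation}
\item For $\fM_n = \Sym_n$,
\begin{equation} \label{eq_sym}
\lim_{n \to \infty} \bP(\cok(A(n)) \cong H) = \frac{\# \{ \text{perfect symmetric pairings } H \times H \to \bC^* \}}{|H||\Aut(H)|} \prod_{i=1}^{\infty} (1-p^{1-2i}).
\end{equation}
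\item For $\fM_n = \Alt_n$ and $H \in S_p$,
\begin{align}
\lim_{n \to \infty} \bP(\cok(A(2n)) \cong H) &= \frac{|H|}{|\Sp(H)|} \prod_{i=1}^{\infty} (1-p^{1-2i}), \label{eq_even} \\
\lim_{n \to \infty} \bP(\cok(A(2n+1)) \cong \zp \times H) &= \frac{1}{|\Sp(H)|} \prod_{i=2}^{\infty} (1-p^{1-2i}). \label{eq_odd}
\end{align}
Both limits are $0$ when $H \notin S_p$.
\end{enumerate}
\end{thm}

Lee \cite{Lee25} left open whether $n\al_n - \log n \to \infty$ is enough. Shen settled this for non-symmetric matrices, first over finite fields \cite{She26a} and then over $\zp$. The following is a special case of a theorem of Shen on cokernels of polynomials in $A(n)$.

\begin{thm} \label{thm_Shen}
(\cite[Theorem 1.4]{She26b}) If $n\al_n - \log n \to \infty$ and $A(n) \in \M_n(\zp)$ is $\al_n$-balanced, then \eqref{eq_nonsym} holds for every finite abelian $p$-group $H$.
\end{thm}

The purpose of this paper is to give a short proof of Theorem \ref{thm_JLY}. The proof works under Shen's hypothesis in all three models, so we state the result in that form.

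\begin{thm} \label{thm_main}
Let $\al_n \in (0,1/2]$ satisfy
\begin{equation} \label{eq_hyp}
n \al_n - \log n \to \infty,
\end{equation}
and let $A(n) \in \fM_n(\zp)$ be $\al_n$-balanced for all large $n$. Then statements (a), (b) and (c) of Theorem \ref{thm_JLY} hold for every finite abelian $p$-group $H$.
\end{thm}

Condition \eqref{eq_hyp} cannot be weakened (Proposition \ref{prop_sharp}). To our knowledge, its sufficiency is new for symmetric and alternating matrices.

The same argument covers the application to graphs in \cite[Theorem 1.7]{JLY26}. The sandpile group $S_\Gamma$ of a graph $\Gamma$ is the cokernel over $\bZ$ of its reduced Laplacian.

\begin{thm} \label{thm_graph}
Let $\al_n \in (0,1/2]$ satisfy \eqref{eq_hyp}, and let $\Gamma(n)$ be an Erd\H{o}s--R\'enyi graph on $n$ vertices with edge probability in $[\al_n, 1-\al_n]$. Then, for every finite abelian $p$-group $H$, the probability that $S_{\Gamma(n)} \otimes \zp \cong H$ tends to the right-hand side of \eqref{eq_sym}.
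\end{thm}

In this range $\Gamma(n)$ is connected with probability tending to $1$ \cite[Theorem 7.3]{Bol01}, and then $S_{\Gamma(n)} \otimes \zp$ is the Sylow $p$-subgroup of $S_{\Gamma(n)}$.

Like \cite{JLY26}, we use the method of moments. Let $\Sur(X,G)$ be the set of surjective homomorphisms $X \to G$. For a finite abelian group $G \cong \prod_{i=1}^r \bZ/d_i\bZ$ with $d_r \mid \cdots \mid d_1$, put
$$
M_G := \begin{cases}
1 & \text{if } \fM_n = \M_n, \\
|\wedge^2 G| = \prod_i d_i^{\,i-1} & \text{if } \fM_n = \Sym_n, \\
|\Sym^2 G| = \prod_i d_i^{\,i} & \text{if } \fM_n = \Alt_n.
\end{cases}
$$
The next theorem is the only outside result used to prove Theorems \ref{thm_main} and \ref{thm_graph}. It plays the same role in \cite{JLY26}, and it makes no assumption on the entries.

\begin{thm} \label{thm_determine}
(Wood; Nguyen and Wood) For each $n$, let $X(n)$ be any random matrix in $\fM_n(\zp)$. Suppose that $\bE(\#\Sur(\cok(X(n)),G)) \to M_G$ for every finite abelian $p$-group $G$. Then the statement of Theorem \ref{thm_JLY}(a), (b) or (c) that corresponds to $\fM_n$ holds with $X(n)$ in place of $A(n)$, for every finite abelian $p$-group $H$.
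\end{thm}

Indeed, these moments determine the limiting law of $\cok(X(n)) \otimes \bZ/p^d\bZ$ for every $d$. This is \cite[Theorem 3.1]{Woo19} for the first two models, and \cite[Theorem 4.1]{NW25} for alternating matrices whose size has a fixed parity. The events in \eqref{eq_nonsym}--\eqref{eq_odd} are detected modulo $p^d$ once $p^{d-1}H=0$, and their limiting probabilities are those of the Haar model. Theorem \ref{thm_main} is thus reduced to the following statement.

\begin{thm} \label{thm_moment}
Fix an integer $a \ge 2$. Let $\al_n \in (0,1/2]$ satisfy \eqref{eq_hyp}, and let $A(n) \in \fM_n(\bZ/a\bZ)$ be $\al_n$-balanced for all large $n$. Then every finite abelian group $G$ with $aG=0$ satisfies
$$
\lim_{n \to \infty} \bE(\#\Sur(\cok(A(n)),G)) = M_G.
$$
\end{thm}

We keep three ideas from \cite{Lee25} and \cite{JLY26}: the Fourier expansion of a moment as a sum over $n$-tuples, the use of the values that occur often in a tuple, and the factorization of the sum once a few exceptional coordinates are fixed. The proof is shorter for the following reasons.

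\begin{enumerate}
\item The main term of the expansion is exactly the moment of a uniform matrix, which takes a few lines to compute. This replaces the classification of maximal isotropic subgroups in \cite[Section 3]{JLY26}.

\item The classical device of subtracting an independent copy gives the sharp average bound on the Fourier coefficients of any balanced variable (Lemma \ref{lem_entry}). This replaces the reductions to extreme distributions in \cite[Lemmas 4.1 and 6.3]{JLY26} and \cite[Lemma 2.5]{She26b}.

\item A single inequality, \eqref{eq_key} below, controls all tuples with few, but some, coordinates outside an isotropic subgroup, whether or not that subgroup is maximal. It replaces the four estimates in \cite[Propositions 4.5--4.8]{JLY26} and the constants that separate them. Its closest precursor is Shen's averaged damping bound for two-point laws (\cite[Lemma 3.5]{She26a}, \cite[Lemma 2.6]{She26b}). Our version is cruder, but applies directly to arbitrary balanced laws.
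\end{enumerate}

Section \ref{Sec2} splits the moment into a main term and an error term. Section \ref{Sec3} computes the first and Section \ref{Sec4} bounds the second, which completes the proof of Theorem \ref{thm_main}. Section \ref{Sec5} shows that \eqref{eq_hyp} is necessary, and Section \ref{Sec6} treats random graphs.

\section{The moment} \label{Sec2}

\subsection{Setting} \label{Sub21}
We fix the following data, and always take $n$ sufficiently large.
\begin{itemize}
\item $R := \bZ/a\bZ$, $\ze := \exp(2\pi i/a)$ and $\delta := 1-\cos(2\pi/a) > 0$.
\item $G$ is a finite abelian group with $aG=0$, of order $q \ge 2$. Its characters are the maps $g \mapsto \ze^{h(g)}$ with $h \in G^* := \Hom(G,R)$.
\item $V := G \times G^*$, a group of order $q^2$. For $u=(g,h)$ and $v=(g',h')$ in $V$, put $\pr{u}{v} := h'(g)$.
\item Decreasing $\al_n$ preserves balancedness, so we may assume that $\al_n \le \frac{2\log n}{n}$. Then \eqref{eq_hyp} shows that $\be := \al_n(1-\al_n)$ satisfies
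\begin{equation} \label{eq_beta}
n\be - \log n \to \infty \quad \text{and} \quad \log n \le n\be \le 2 \log n.
\end{equation}
\item $U=U(n)$ is a uniformly random element of $\fM_n(R)$.
\end{itemize}

\subsection{Moment formula} \label{Sub22}
Let $A$ be any random matrix in $\fM_n(R)$. For $x=(x_1, \ldots, x_n) \in V^n$, write
$$
A[x] := \sum_{k,l=1}^n A_{kl} \pr{x_k}{x_l}.
$$
A homomorphism $\cok(A) \to G$ is the same as a tuple $(g_1, \ldots, g_n) \in G^n$ with $\sum_k A_{kl}g_k=0$ for all $l$. The indicator of the $l$-th equation is $q^{-1}\sum_{h_l \in G^*} \ze^{\sum_k A_{kl} h_l(g_k)}$. Setting $x_k=(g_k,h_k)$, we get
$$
\bE(\#\Hom(\cok(A),G)) = q^{-n} \sum_{x \in V^n} \bE(\ze^{A[x]}).
$$
Call $x$ \emph{trivial} if the linear form $X \mapsto X[x]$ vanishes on $\fM_n(R)$. A trivial tuple has $\bE(\ze^{A[x]})=1$, whatever the law of $A$. For the uniform matrix, every other tuple contributes $0$. Hence
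\begin{equation} \label{eq_compare}
\bE(\#\Hom(\cok(A),G)) = \bE(\#\Hom(\cok(U),G)) + q^{-n} \sum_{x \text{ nontrivial}} \bE(\ze^{A[x]}).
\end{equation}
We prove in Section \ref{Sec4} that the last term is negligible.

\begin{thm} \label{thm_error}
Assume \eqref{eq_hyp}, and let $A=A(n) \in \fM_n(R)$ be $\al_n$-balanced. Then
$$
\lim_{n \to \infty} q^{-n} \sum_{x \text{ nontrivial}} \bigl| \bE(\ze^{A[x]}) \bigr| = 0.
$$
\end{thm}

\section{Main term of the moments} \label{Sec3}

The following computation is standard; compare \cite[Theorem 11]{CKLPW15} for symmetric matrices.

\begin{prop} \label{prop_uniform}
$\lim_{n \to \infty} \bE(\#\Sur(\cok(U(n)),G)) = M_G$.
\end{prop}

\begin{proof}
Let $d_r \mid \cdots \mid d_1$ be the invariant factors of $G$, and put $d_i=1$ for $r<i \le n$. Let $F : R^n \to G$ be surjective. By the Smith normal form, some $P \in \mathrm{GL}_n(R)$ carries $\ker F$ onto $d_1R \times \cdots \times d_nR$. Since $PUP^{T}$ is again uniform, $\bP(FU=0)$ is the probability that the $i$-th row of $U$ is divisible by $d_i$ for every $i$.

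As $d_j \mid d_i$ for $j \ge i$, it is enough to impose this on the free entries. Row $i$ has $n$, $n-i+1$ or $n-i$ free entries, according to the model. In each case $\bP(FU=0)=q^{-n}M_G$. Finally, at most $\sum_{K<G}|K|^n = o(q^n)$ of the $q^n$ homomorphisms $R^n \to G$ fail to be surjective.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm_moment} and \ref{thm_main}, assuming Theorem \ref{thm_error}]
By \eqref{eq_compare} and Theorem \ref{thm_error}, the Hom-moments of $\cok(A(n))$ and $\cok(U(n))$ differ by $o(1)$ for every $G$ with $aG=0$. (For the trivial group both equal $1$.) The identity $\#\Hom(X,G)=\sum_{K \le G} \#\Sur(X,K)$ and induction on $|G|$ give the same for the Sur-moments. Proposition \ref{prop_uniform} now yields Theorem \ref{thm_moment}. For Theorem \ref{thm_main}, reduce $A(n)$ modulo a power $a$ of $p$ that kills the given group $G$, and apply Theorems \ref{thm_moment} and \ref{thm_determine}.
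\end{proof}

\section{Error term of the moments} \label{Sec4}

\subsection{Three lemmas} \label{Sub41}
The first lemma concerns a single entry. Part (a) is a variant of \cite[Lemma 2.2]{Woo19}, and part (b) is the source of the sharp constant. An \emph{affine map} is a homomorphism plus a constant.

\begin{lem} \label{lem_entry}
Let $\xi \in R$ be $\al_n$-balanced, and put $\phi(t) := |\bE(\ze^{t\xi})|$ for $t \in R$.
\begin{enumerate}[label=(\alph*)]
\item If $t \ne 0$, then $\phi(t) \le 1-\delta\be$.
\item If $L$ is a finite abelian group and $\lambda : L \to R$ is affine and not constant, then
$$
\frac{1}{|L|}\sum_{v \in L} \bigl(1-\phi(\lambda(v))\bigr) \ge \be.
$$
\end{enumerate}
\end{lem}

\begin{proof}
Let $\eta$ be the difference of two independent copies of $\xi$. Then
\begin{equation} \label{eq_symmetrize}
1-\phi(t) \ge \tfrac12 \bigl(1-\phi(t)^2\bigr) = \tfrac12 \, \bE\bigl(1-\mathrm{Re}\, \ze^{t\eta}\bigr).
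\end{equation}
We claim that $\bP(t\eta \ne 0) \ge 2\be$ for $t \ne 0$. Choose a prime $\ell$ dividing the additive order of $t$, so that $t\eta=0$ forces $\eta \equiv 0 \pmod \ell$. Let $\kappa \le 1-\al_n$ be the largest probability of a residue of $\xi$ modulo $\ell$. If $\kappa \le 1/2$, then $\bP(\eta \equiv 0) \le \kappa \le 1-2\be$. Otherwise $\bP(\eta \equiv 0) \le \kappa^2+(1-\kappa)^2 \le 1-2\be$. This proves the claim.

Part (a) follows from \eqref{eq_symmetrize}, because $1-\mathrm{Re}\,\ze^{r} \ge \delta$ for $r \ne 0$. For (b), let $t \ne 0$ be a difference of two values of $\lambda$. Whenever $t\eta \ne 0$, the function $v \mapsto \ze^{\lambda(v)\eta}$ is a constant multiple of a nontrivial character of $L$, so its mean is $0$. By \eqref{eq_symmetrize}, the average in (b) is therefore at least $\frac12\bP(t\eta \ne 0) \ge \be$.
\end{proof}

Now let $A$ be as in Theorem \ref{thm_error}. Independence of the free entries gives
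$$
w(x) := \bigl|\bE(\ze^{A[x]})\bigr| = \prod_{k} \phi_{kk}(\pr{x_k}{x_k}) \prod_{k<l} w_{kl}(x_k,x_l),
$$
where $\phi_{kl}(t) := |\bE(\ze^{tA_{kl}})|$ and, for $k \ne l$,
$$
w_{kl}(u,v) := \bigl|\bE\bigl(\ze^{A_{kl}\pr{u}{v}+A_{lk}\pr{v}{u}}\bigr)\bigr| = w_{lk}(v,u).
$$
Define $B(u,v) := \pr{u}{v}-\pr{v}{u}$ in the alternating model, and $B(u,v) := \pr{u}{v}+\pr{v}{u}$ in the other two.
\begin{itemize}
\item For $\Sym_n$ and $\Alt_n$ we have $w_{kl}(u,v)=\phi_{kl}(B(u,v))$. Write $u \perp v$ if $B(u,v)=0$.
\item For $\M_n$ we have $w_{kl}(u,v)=\phi_{kl}(\pr{u}{v})\,\phi_{lk}(\pr{v}{u})$. Write $u \perp v$ if $\pr{u}{v}=\pr{v}{u}=0$.
\end{itemize}
A subset of $V$ is \emph{isotropic} if $u \perp v$ for all of its elements $u$ and $v$, including $u=v$. By bilinearity, an isotropic subset generates an isotropic subgroup.

\begin{lem} \label{lem_isotropic}
An isotropic subgroup $L \le V$ has order at most $q$. If $|L|=q$ and $u \notin L$, then $B(u,\cdot)$ is nonzero on $L$, and
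\begin{equation} \label{eq_mean}
\frac1q \sum_{v \in L} \bigl(1-w_{kl}(u,v)\bigr) \ge \be \quad \text{for all } k \ne l.
\end{equation}
\end{lem}

\begin{proof}
The pairing $B$ is perfect, since $B((g,h),(0,h'))=h'(g)$ and $B((g,h),(g',0))=\pm h(g')$. So the annihilator of $L$ under $B$ has order $q^2/|L|$. It contains $L$, whence $|L| \le q$. If $|L|=q$, it equals $L$, and so $B(u,\cdot)$ is nonzero on $L$ for $u \notin L$. Lemma \ref{lem_entry}(b) then gives \eqref{eq_mean} for $\Sym_n$ and $\Alt_n$. For $\M_n$, one of $\pr{u}{\cdot}$ and $\pr{\cdot}{u}$ is nonzero on $L$. Apply Lemma \ref{lem_entry}(b) to that factor of $w_{kl}$ and bound the other factor by $1$.
\end{proof}

The last lemma is the main estimate. It uses only \eqref{eq_beta} and \eqref{eq_mean}, and we state it for general weights so that it also applies to graphs.

\begin{lem} \label{lem_main}
For $k \ne l$, let $w_{kl} : V \times V \to [0,1]$ be any functions with $w_{kl}(u,v)=w_{lk}(v,u)$. Let $L \le V$ have order at most $q$. If $|L|=q$, assume that \eqref{eq_mean} holds for all $u \notin L$. Let $\sigma=o(n)$, and let $N_L$ be the set of $x \in V^n$ having at least $1$ and at most $\sigma$ coordinates outside $L$. Then
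$$
\lim_{n \to \infty} q^{-n} \sum_{x \in N_L} \prod_{k<l} w_{kl}(x_k,x_l) = 0.
$$
\end{lem}

\begin{proof}
Fix the set $S=\{k : x_k \notin L\}$, of size $s$, and the values $x_k$ for $k \in S$. We claim that every $l \notin S$ satisfies
\begin{equation} \label{eq_key}
\frac1q \sum_{v \in L} \prod_{k \in S} w_{kl}(x_k,v) \le 1-\frac{\be s}{1+q\be s}.
\end{equation}
If $|L|<q$, this holds because the left side is at most $1-1/q$. If $|L|=q$, put $T(v) := \sum_{k \in S}(1-w_{kl}(x_k,v))$ and let $\mu$ be the mean of $T$ on $L$. Then $0 \le T(v) \le q\mu$, and therefore
$$
\prod_{k \in S} w_{kl}(x_k,v) \le e^{-T(v)} \le \frac{1}{1+T(v)} \le 1-\frac{T(v)}{1+q\mu}.
$$
Averaging over $v$ gives the bound $1-\mu/(1+q\mu)$. Since $\mu \ge \be s$ by \eqref{eq_mean}, this proves \eqref{eq_key}.

In the product over pairs, keep only the pairs with exactly one index in $S$. The sum over the coordinates outside $S$ then splits into $n-s$ factors, each controlled by \eqref{eq_key}. There are at most $\binom ns q^{2s} \le (eq^2n/s)^s$ choices of $S$ and $(x_k)_{k \in S}$. So the quantity in the lemma is at most
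$$
\sum_{1 \le s \le \sigma} \epsilon_s^{\,s}, \qquad \text{where} \quad \epsilon_s := \frac{eqn}{s}\, e^{-f(s)} \quad \text{and} \quad f(s) := \frac{(n-s)\be}{1+q\be s}.
$$
By comparison with a geometric series, it suffices to show that $\epsilon_s \to 0$ uniformly in $s$.

If $s \le n/(\log n)^3$, then $n\be-f(s) \le \be s(1+qn\be) = O(1/\log n)$. Hence $\epsilon_s = O(ne^{-n\be})$, which tends to $0$ by \eqref{eq_beta}. Otherwise $t := n/s$ satisfies $t^{1/3} \le \log n \le n\be$, so
$$
f(s) = \frac{1-s/n}{1/(n\be)+q/t} \ge \frac{t^{1/3}}{2q+2}.
$$
Thus $\epsilon_s \le eq\,t\exp(-t^{1/3}/(2q+2))$, which tends to $0$ uniformly because $t \ge n/\sigma \to \infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_error}} \label{Sub42}
Put $m := \lceil n/(\log n)^{1/3} \rceil$. Call $v \in V$ \emph{popular} for $x$ if it occurs at least $m$ times among $x_1, \ldots, x_n$. At most $\sigma := q^2m=o(n)$ coordinates of $x$ have a value that is not popular. If the popular values form an isotropic set, let $L$ be the subgroup they generate. This shows that every nontrivial $x$ falls under one of the following cases:
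\begin{enumerate}
\item[$(\mathcal{C}_1)$] the set of popular values is not isotropic;
\item[$(\mathcal{C}_2)$] $x \in N_L$ for some isotropic subgroup $L$;
\item[$(\mathcal{C}_3)$] $x \in L^n$ for some isotropic subgroup $L$.
\end{enumerate}
The number of subgroups of $V$ does not depend on $n$, so we may treat each $L$ separately. We show that each case contributes $o(1)$ to $q^{-n}\sum_{x \text{ nontrivial}} w(x)$.

\emph{Case $\mathcal{C}_1$.} There are popular values $u$ and $v$, possibly equal, with $u \not\perp v$. So $x_k \not\perp x_l$ for at least $\binom m2$ pairs $k<l$. By Lemma \ref{lem_entry}(a), each such pair gives a factor at most $1-\delta\be$ in $w(x)$. There are $q^{2n}$ tuples in all, so the contribution is at most $q^n \exp(-\delta\be\binom m2)$. This tends to $0$, since $\be\binom m2$ has order $n(\log n)^{1/3}$.

\emph{Case $\mathcal{C}_2$.} The contribution tends to $0$ by Lemmas \ref{lem_isotropic} and \ref{lem_main}.

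\emph{Case $\mathcal{C}_3$.} For $x \in L^n$ and $X \in \fM_n(R)$ we have $X[x]=\sum_k X_{kk}\pr{x_k}{x_k}$. So $L^n$ contains a nontrivial tuple only if the diagonal entries are free and $\pr{v}{v} \ne 0$ for some $v \in L$. In that case Lemma \ref{lem_entry}(a) and $|L| \le q$ give
$$
q^{-n}\sum_{x \in L^n} w(x) \le \prod_{k=1}^n \frac1q \sum_{v \in L} \phi_{kk}(\pr{v}{v}) \le \Bigl(1-\frac{\delta\be}{q}\Bigr)^n \longrightarrow 0.
$$
This proves Theorem \ref{thm_error}, and with it Theorems \ref{thm_moment} and \ref{thm_main}. \qed

\begin{rmk}
The modulus $a$ was never required to be a prime power. So Theorem \ref{thm_moment} also contains \cite[Theorem 6.2]{JLY26}, the moment computation behind the extension of Theorem \ref{thm_JLY} to a finite set of primes.
\end{rmk}

\section{Sharpness of the threshold} \label{Sec5}

Zero columns obstruct universality, as observed in \cite{Lee25}, \cite[Section 5]{JLY26} and \cite[Example 1.5]{She26b}. We recall the argument, which covers $\al_n=\frac{\log n}{n}$ in particular.

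\begin{prop} \label{prop_sharp}
Suppose that $\al_n \in (0,1/2]$ does not satisfy \eqref{eq_hyp}. Then in each of the three models there are $\al_n$-balanced matrices $A(n) \in \fM_n(\zp)$ for which the conclusion of Theorem \ref{thm_main} fails for some $H$.
\end{prop}

\begin{proof}
There is a real number $b$ such that $\al_n \le \theta_n := (\log n+b)/n \le 1/2$ for infinitely many $n$. For these $n$, let each free entry be $1$ with probability $\theta_n$ and $0$ otherwise, independently. For the other $n$, take a Haar-random matrix.

Let $Z$ be the number of zero columns. Any $r$ columns involve $rn+O(r^2)$ free entries, so along the chosen subsequence
$$
\bE\binom Zr = \binom nr (1-\theta_n)^{rn+O(r^2)} \longrightarrow \frac{e^{-br}}{r!}
$$
for each fixed $r$. Hence $Z$ tends in law to a Poisson variable of mean $e^{-b}$. The free rank of $\cok(A(n))$ is at least $Z$, so along this subsequence it exceeds $1$ with probability bounded away from $0$.

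On the other hand, each of \eqref{eq_nonsym}--\eqref{eq_odd} defines a probability distribution on finite abelian $p$-groups \cite{FW89, CKLPW15, BKLPR15}. If these limits held for every $H$, the free rank would be at most $1$ with probability tending to $1$.
\end{proof}

\section{Extending to random graphs} \label{Sec6}

\begin{proof}[Proof of Theorem \ref{thm_graph}]
We use the notation of the symmetric model, with $a$ a power of $p$, and put $Q(v) := \pr{v}{v}$. The edge indicators $\xi_{kl}=\xi_{lk}$ of $\Gamma(n)$ are independent and $\al_n$-balanced. Let $e_1, \ldots, e_{n-1}$ be the standard basis of $R^{n-1}$ and put $e_n := 0$. Modulo $a$, the reduced Laplacian is
$$
\Lambda = \sum_{1 \le k<l \le n} \xi_{kl}(e_k-e_l)(e_k-e_l)^T.
$$
With the convention $x_n=0$, we have $\Lambda[x]=\sum_{k<l}\xi_{kl}Q(x_k-x_l)$. The matrices $(e_k-e_l)(e_k-e_l)^T$ span $\Sym_{n-1}(R)$. So $x$ is trivial exactly when $Q(x_k-x_l)=0$ for all $k<l$. Moreover,
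$$
w(x) := \bigl|\bE(\ze^{\Lambda[x]})\bigr| = \prod_{k<l} w_{kl}(x_k,x_l), \qquad \text{where now} \quad w_{kl}(u,v) := \bigl|\bE(\ze^{\xi_{kl}Q(u-v)})\bigr|.
$$
Use these descriptions to define triviality and $w$ on all of $V^n$. By \eqref{eq_compare}, the argument of Section \ref{Sec3} and Theorem \ref{thm_determine}, it suffices to show that the nontrivial $x \in V^n$ have total weight $o(q^n)$.

Adding one element of $V$ to every coordinate changes neither $w$ nor triviality. Also, every tuple has a popular value, since $q^2m<n$. At the cost of a factor $q^2$, we may therefore sum only over tuples for which $0$ is popular. Those with $Q(u-v) \ne 0$ for some popular $u$ and $v$ are negligible, exactly as in Case $\mathcal{C}_1$.

For each remaining tuple, all popular $u$ and $v$ satisfy $Q(u)=0$ and $B(u,v)=Q(u)+Q(v)-Q(u-v)=0$. The popular values thus generate an isotropic subgroup $L$. The map $Q$ is additive on $L$ and vanishes on its generators, so it vanishes on $L$. Hence all tuples in $L^n$ are trivial, and our nontrivial tuple lies in $N_L$.

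By Lemma \ref{lem_isotropic}, $|L| \le q$, and if $|L|=q$ and $u \notin L$, the affine map $v \mapsto Q(u-v)=Q(u)-B(u,v)$ is not constant on $L$. Lemma \ref{lem_entry}(b) then gives \eqref{eq_mean} for the new weights, and Lemma \ref{lem_main} finishes the proof.
\end{proof}

\end{document}
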